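\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,bm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\vloss}{\bm{\ell}}
\newcommand{\half}{\tfrac{1}{2}}

\title{A Short Proof of Constant Regret for Adaptive Hedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AdaHedge algorithm of Van Erven, Gr\"unwald, Koolen and De Rooij
restarts Hedge with a smaller learning rate each time its mixability gaps
use up a budget. Their main theorem says that if one action is better than
the others by a fixed margin in expectation, then with high probability
there are few restarts and the regret stays bounded. We prove this from a
quadratic bound on the exponential function and a single use of Markov's
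inequality. The idea is that a restart at a small learning rate can only
happen if the agent has been improbably lucky. Our bound on the number of
restarts is never larger than the original one, independence is not needed,
and the regret bound is logarithmic instead of linear in the number of
actions. The same lemmas give the algorithm's worst-case guarantee, with a
smaller leading constant.
\end{abstract}

\section{Introduction}

In \emph{decision-theoretic online learning} \cite{FS97} an agent repeatedly
spreads a unit of weight over $K$ actions and pays the weighted average of
their losses. It is judged by its \emph{regret}, the amount by which its
total loss over $T$ rounds exceeds the total loss $L_T^*$ of the best
action. With a suitable \emph{learning rate}, the \emph{Hedge} algorithm has
regret $O(\sqrt{L_T^*\ln(K)}+\ln(K))$ on every sequence of losses in $[0,1]$
\cite{CBL06}. Such a rate is needlessly cautious, however, when one action
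is clearly the best.

Van Erven, Gr\"unwald, Koolen and De Rooij \cite{EGKR11} designed
\emph{AdaHedge} to handle both situations. It runs Hedge in \emph{segments},
dividing the learning rate by a constant $\phi>1$ from one segment to the
next. Their main theorem \cite[Theorem~9]{EGKR11} concerns independent loss
vectors for which, in every round, a fixed action $k^*$ beats each other
action by at least $2\alpha>0$ in expectation. It states that, with
probability at least $1-\delta$, the number of segments never exceeds
\begin{equation}\label{eq:mstar}
  m^* = 1+\Big\lceil \log_\phi\Big(
    \frac{(K-1)(e-2)}{\alpha\ln(K)}
    +\frac{\ln\big(2K/(\alpha^2\delta)\big)}{4\alpha^2\ln(K)}
    +\frac{1}{8\ln(K)}\Big)\Big\rceil,
\end{equation}
so that the regret is $O(K+\log(1/\delta))$ for fixed $\alpha$ and $\phi$. A
companion result \cite[Theorem~5]{EGKR11} bounds the regret in the worst
case.

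The original proof shows that the weights converge quickly. Hoeffding's
inequality, with union bounds over actions and rounds, makes the cumulative
losses separate after a burn-in period. An integral estimate then bounds the
weight left on the inferior actions. Finally, the \emph{mixability gaps},
which trigger the restarts, are bounded by Hoeffding's lemma during the
burn-in, and afterwards by a convexity argument that reduces to binary
losses.

Later proofs of constant regret treat other algorithms, among them a version
of AdaHedge without restarts \cite{REGK14}. Gaillard, Stoltz and Van Erven
\cite{GSE14} combine a second-order regret bound with a Freedman-type
inequality for random variance. Koolen, Gr\"unwald and Van Erven
\cite{KGE16} also start from a second-order bound, and pass through the
Bernstein and central conditions to an exponential supermartingale. Mourtada
and Ga\"iffas \cite{MG19} keep a burn-in period, and obtain the optimal
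order $\ln(K)/\alpha$ for Hedge with decreasing learning rate. Shorter
arguments are known for bounds in expectation; see Koolen \cite{Koolen18},
Ito \cite{Ito21} and Balsubramani \cite{Bal26}.

We borrow two ideas from this work. The first is \emph{self-bounding}: the
weight on inferior actions controls the regret from above, and its
expectation from below \cite{GSE14,Ito21} (for bandits, see
\cite{WL18,ZS21}). The second is to express such a comparison by an
exponential supermartingale, as in \cite{KGE16}. Our contribution is to
apply them directly to the event that one given segment ends. To see why
this works, let $U$ be the total weight given to inferior actions during a
segment with learning rate $\eta$. If the segment ends, then the restart
rule itself implies that the regret against $k^*$ on that segment was at
most $2\eta U$. But every unit of such weight costs at least $2\alpha$ on
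average. For $\eta$ well below $\alpha$ the segment is therefore unlikely
ever to end. The resulting proof has no burn-in period, no union bound and
no rate of convergence for the weights. Unlike \cite{GSE14,KGE16}, it also
needs no second-order regret bound for the whole run and no separate
concentration lemma.

\paragraph{Outline}
Section~\ref{sec:gap} proves two elementary facts about Hedge. In
Section~\ref{sec:adahedge} we define AdaHedge, bound its regret in terms of
the number of segments, and derive the worst-case guarantee. The main
theorem is proved in Section~\ref{sec:easy}. The arithmetic that compares
our number of segments with \eqref{eq:mstar} is left to
Section~\ref{sec:compare}, and Section~\ref{sec:conclusion} concludes.

\section{Bounding the Mixability Gap}\label{sec:gap}

\paragraph{Setting}
There are $K\ge2$ actions. In round $t=1,2,\ldots$ the agent chooses a
probability vector $\w_t=(w_t^1,\ldots,w_t^K)$ and then sees the losses
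$\vloss_t=(\ell_t^1,\ldots,\ell_t^K)\in[0,1]^K$. Its regret is
\[
  R(T)=\sum_{t=1}^T\w_t\cdot\vloss_t-L_T^*,
  \qquad\text{where}\quad L_T^*=\min_k\sum_{t=1}^T\ell_t^k.
\]

\paragraph{Hedge}
A run of Hedge with learning rate $\eta\in(0,1]$ begins with uniform
weights. Its update rule and its mixability gap in round $t$ are
\[
  w_{t+1}^k=\frac{w_t^k\,e^{-\eta\ell_t^k}}{\w_t\cdot e^{-\eta\vloss_t}}
  \qquad\text{and}\qquad
  \delta_t=\w_t\cdot\vloss_t
    +\tfrac1\eta\ln\big(\w_t\cdot e^{-\eta\vloss_t}\big).
\]
For a set of rounds $I$ we write $\Delta(I)=\sum_{t\in I}\delta_t$. The
classical analysis \cite{FS97,CBL06} bounds the regret by the gaps:

\begin{lemma}\label{lem:telescope}
If $I$ is an initial stretch of a run of Hedge, then for every action $k$
\[
  \sum_{t\in I}\big(\w_t\cdot\vloss_t-\ell_t^k\big)
    \le\Delta(I)+\frac{\ln(K)}{\eta}.
\]
\end{lemma}

\begin{proof}
After the updates in $I$, the weight of action $k$ is
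$\frac1K\prod_{t\in I}e^{-\eta\ell_t^k}/(\w_t\cdot e^{-\eta\vloss_t})$. This
is at most $1$. Take logarithms and divide by $\eta$.
\end{proof}

\paragraph{The Gap in One Round}
To bound the gaps themselves we use the Taylor estimates
\begin{equation}\label{eq:taylor}
  e^{-z}\le1-z+z^2\quad\text{for $|z|\le1$},
  \qquad
  e^{-z}\le1-z+\half z^2\quad\text{for $z\ge0$}.
\end{equation}
The first bound below takes the place of \cite[Lemma~6]{EGKR11}. It is
obtained by centring the losses at those of one action, as in \cite{Ito21}.

\begin{lemma}\label{lem:gap}
In every round, $\delta_t\le\eta(1-w_t^k)$ for all $k$, and
$\delta_t\le\half\eta\,\w_t\cdot\vloss_t$.
\end{lemma}

\begin{proof}
Replacing every $\ell_t^j$ by $x^j=\ell_t^j-c$ leaves $\delta_t$ unchanged,
so $\ln y\le y-1$ gives
\[
  \eta\,\delta_t\le\sum_j w_t^j\big(e^{-\eta x^j}-1+\eta x^j\big).
\]
Now use \eqref{eq:taylor}. For $c=\ell_t^k$, the $k$-th bracket vanishes and
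the others are at most $\eta^2$. For $c=0$, the $j$-th bracket is at most
$\half\eta^2\ell_t^j$.
\end{proof}

\section{The AdaHedge Algorithm}\label{sec:adahedge}

We analyse the algorithm of \cite{EGKR11} without any change. Segment
$i=1,2,\ldots$ is a fresh run of Hedge with learning rate
$\eta_i=\phi^{1-i}$. It is \emph{completed} in the first round in which the
sum of its gaps reaches the budget
\[
  b_i=\Big(\frac1{\eta_i}+\frac1{e-1}\Big)\ln(K),
\]
and segment $i+1$ starts in the next round. From here on $R(T)$ is the
regret of AdaHedge, and the constants in $O(\cdot)$ depend only on $\phi$
unless stated otherwise. As in \cite[Lemma~4]{EGKR11}, few segments mean
small regret:

\begin{lemma}\label{lem:segments}
If at most $m$ segments are started in the first $T$ rounds, then
\[
  R(T)\le2\ln(K)\sum_{i=1}^m\big(\phi^{i-1}+1\big)
      \le\frac{4\phi^m}{\phi-1}\ln(K).
\]
\end{lemma}

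\begin{proof}
By Lemma~\ref{lem:gap} no gap exceeds $\half$, so the gaps of segment $i$ up
to round $T$ sum to at most $b_i+\half\le(1/\eta_i+2)\ln(K)$. Apply
Lemma~\ref{lem:telescope} to each segment, with $k$ an action that attains
$L_T^*$, and add the results. The second inequality uses $1\le\phi^{i-1}$.
\end{proof}

The worst-case guarantee, which is not needed for the main theorem, now
follows by charging the gaps to the agent's own loss, in the manner of
\cite{REGK14,CMS07}. Since $2<4/(e-1)$, it implies
\cite[Theorem~5]{EGKR11}, which has $\frac{4}{e-1}L_T^*$ in place of
$2L_T^*$.

\begin{theorem}\label{thm:worst}
For every sequence of losses and every $T$,
\[
  R(T)\le\frac{\phi\sqrt{\phi^2-1}}{\phi-1}\sqrt{2L_T^*\ln(K)}
    +O\big(\ln(L_T^*+2)\ln(K)\big).
\]
\end{theorem}

\begin{proof}
Let round $T$ lie in segment $m$, and put $x=\phi^{m-1}\ge1$. By
Lemma~\ref{lem:gap}, the agent's loss on a completed segment $i$ is at least
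$2b_i/\eta_i\ge2\phi^{2i-2}\ln(K)$. Summing over $i<m$ and using
Lemma~\ref{lem:segments}, we get
\[
  2\ln(K)\,\frac{x^2-1}{\phi^2-1}\le L_T^*+R(T)
    \le L_T^*+\frac{4\phi x}{\phi-1}\ln(K).
\]
Thus $x^2\le A+cx$ with $A=(\phi^2-1)L_T^*/(2\ln(K))$ and
$c=2\phi(\phi+1)+1$. Hence $x\le\sqrt A+c$, and in particular
$m=O(\ln(L_T^*+2))$. Substitute both into
$R(T)\le\frac{2\phi x}{\phi-1}\ln(K)+2m\ln(K)$, which holds by the first
bound of Lemma~\ref{lem:segments}.
\end{proof}

\section{Easy Instances}\label{sec:easy}

Now let the losses be random, and write $\E_t$ for expectation conditional
on $\vloss_1,\ldots,\vloss_{t-1}$. For independent loss vectors, condition
\eqref{eq:margin} below is exactly the assumption of
\cite[Theorem~9]{EGKR11}.

\begin{theorem}\label{thm:main}
Suppose there are an action $k^*$ and a number $\alpha>0$ such that, almost
surely,
\begin{equation}\label{eq:margin}
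  \E_t\big[\ell_t^k-\ell_t^{k^*}\big]\ge2\alpha
  \qquad\text{for all $t$ and all $k\ne k^*$.}
\end{equation}
For $\delta\in(0,1]$, define
\begin{equation}\label{eq:m}
  q=\sqrt{\frac{\ln(K/\delta)}{\ln(K)}}
  \qquad\text{and}\qquad
  m=1+\Big\lceil\log_\phi\frac{1+q}{\alpha}\Big\rceil.
\end{equation}
Then, with probability at least $1-\delta$, AdaHedge never starts more than
$m$ segments, and
\[
  R(T)\le\frac{8\phi^2}{\phi-1}\cdot
    \frac{\sqrt{\ln(K)\ln(K/\delta)}}{\alpha}
  \qquad\text{for all $T$ simultaneously.}
\]
\end{theorem}

\begin{proof}
Note that $\alpha\le\half$ and $q\ge1$. Denote the weight on the inferior
actions, and the regret against $k^*$ in round $t$, by
\[
  u_t=1-w_t^{k^*},\qquad
  r_t=\w_t\cdot\vloss_t-\ell_t^{k^*}
     =\sum_{k\ne k^*}w_t^k\big(\ell_t^k-\ell_t^{k^*}\big).
\]
Then $|r_t|\le u_t\le1$, so $r_t^2\le u_t$. As $\w_t$ is determined by the
earlier losses, \eqref{eq:margin} gives $\E_t[r_t]\ge2\alpha u_t$. Therefore,
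by \eqref{eq:taylor},
\begin{equation}\label{eq:step}
  \E_t\big[e^{-\alpha r_t}\big]\le1-2\alpha^2u_t+\alpha^2u_t
    \le e^{-\alpha^2u_t}.
\end{equation}
Fix $T$, and let $I$ be the possibly empty set of rounds $t\le T$ that lie
in segment $m$. Whether $t\in I$ is also determined by the losses before
round $t$. Applying \eqref{eq:step} for $t=T,T-1,\ldots,1$ thus shows that
\[
  Z=\exp\Big(\alpha^2\sum_{t\in I}u_t-\alpha\sum_{t\in I}r_t\Big)
  \qquad\text{satisfies}\qquad \E[Z]\le1.
\]

Suppose that segment $m$ is completed by round $T$, so that
$\Delta(I)\ge\ln(K)/\eta_m$. Then $\sum_{t\in I}r_t\le2\Delta(I)$ by
Lemma~\ref{lem:telescope}, while $\sum_{t\in I}u_t\ge\Delta(I)/\eta_m$ by
Lemma~\ref{lem:gap}. Our choice of $m$ makes $\alpha/\eta_m\ge q+1\ge2$, and
so
\[
  \ln Z\ge\alpha\,\Delta(I)\Big(\frac{\alpha}{\eta_m}-2\Big)
    \ge(q+1)(q-1)\ln(K)=\ln(1/\delta).
\]
By Markov's inequality, segment $m$ is completed by round $T$ with
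probability at most $\delta$. These events increase with $T$, so the
probability that it is ever completed is at most $\delta$ as well. If it is
never completed, then at most $m$ segments are started, and
Lemma~\ref{lem:segments} with $\phi^m\le2q\phi^2/\alpha$ gives the regret
bound.
\end{proof}

No constant has been lost along the way:

\begin{lemma}\label{lem:compare}
For all $K\ge2$, $\phi>1$, $\alpha\in(0,\half]$ and $\delta\in(0,1]$, the
numbers in \eqref{eq:m} and \eqref{eq:mstar} satisfy $m\le m^*$.
\end{lemma}

Moreover, $\sqrt{\ln(K)\ln(K/\delta)}\le\ln(K/\delta)\le K+\ln(1/\delta)$.
Theorem~\ref{thm:main} therefore contains both conclusions of
\cite[Theorem~9]{EGKR11}: at most $m^*$ segments, and regret
$O(K+\log(1/\delta))$ for fixed $\alpha$ and $\phi$.

Integrating the tail bound also gives $\E[\sup_TR(T)]=O(\ln(K)/\alpha)$, an
order that no algorithm can improve in general
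\cite[Proposition~2]{MG19}. High-probability bounds of nearly the same form
as ours were known for other algorithms; see \cite[Theorem~11]{GSE14} and
\cite[Corollary~1]{MG19}. The latter also assumes only \eqref{eq:margin}.

\section{Proof of Lemma~\ref{lem:compare}}\label{sec:compare}

Multiply the arguments of $\log_\phi$ in \eqref{eq:m} and \eqref{eq:mstar}
by $\alpha\ln(K)$, and drop the last term of the latter. It is then enough
to show that
\[
  (1+q)\ln(K)\le(e-2)(K-1)+\frac{1}{4\alpha}\ln\frac{2K}{\alpha^2\delta}.
\]
From $q\le\half(1+q^2)$ we obtain
\[
  (1+q)\ln(K)\le\frac32\ln(K)+\frac12\ln\frac K\delta
    =\frac32\ln\frac K2+\frac12\ln\frac{8K}{\delta},
\]
and we compare term by term. As $\ln y\le y/e$ and $K/2\le K-1$, the first
term is at most $\frac{3}{2e}(K-1)$, where $\frac3{2e}<0.6<e-2$. The second
term is at most $\frac1{4\alpha}\ln\frac{2K}{\alpha^2\delta}$ because
$\alpha\le\half$. \qed

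\section{Conclusion and Future Work}\label{sec:conclusion}

Both guarantees for AdaHedge come from one Taylor estimate of the mixability
gap. Centred at zero, it shows that completing a segment requires a large
loss, which settles the worst case. Centred at the loss of $k^*$, it shows
that completing a segment requires putting much weight on inferior actions
while paying little for it, which is unlikely under \eqref{eq:margin}.

The argument bypasses the deterministic criterion
\cite[Lemmas~7 and~8]{EGKR11} through which the original proof passes, and
we have not reproved it. That criterion also covers cumulative losses that
separate like $t^\beta$ with $\half<\beta<1$. A natural next step is to look
for an equally direct treatment of margins that shrink over time.

\end{document}
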